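# The Price of an Interlacing: VBP, VP or VNP.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burckel's algorithm counts the good choices of a non-interlaced formula. We ask what it computes on the other formulas. The answer is the value at $q=0$ of an inclusion-exclusion sum in which each interlacing costs a factor $q$; the true count is the value at $q=1$. We classify this sum, with one variable per pair of clauses, under p-projections. Over every field it is VP-complete for $q=0$ and VNP-complete for $q\notin\{0,1,-1\}$. For $q=-1$ it is VBP-complete over fields of characteristic $\ne2$ with more than five elements. We also show that the sum over non-crossing perfect matchings is VP-complete, and that for $q\notin\{0,1,-1\}$ the $q$-permanent is VNP-complete and, if $q$ is an algebraic number, #P-hard on $0/1$ matrices.

## 1. Introduction.

As in [1], a *formula* is a list $F=[C_1,\dots,C_k]$ of *clauses*, which are non-empty lists of non-zero integers. A *choice* $c$ selects one occurrence $c_i$ in each $C_i$. It is *good* if no two selected literals are opposite, and $\Gamma(F)$ is the number of good choices. Burckel [1] computes in polynomial time a signed path sum $\pi(s,t)$, and proves that it equals $\Gamma(F)$ when $F$ is non-interlaced. On $[(1),(2),(-1),(-2)]$ his method returns $-1$.

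What is this number, and how hard is it to compute? We will see that the method gives the price $0$ to every interlacing, whereas the correct price is $1$. We then ask which other prices lead to an easy sum. The answer involves Valiant's three classes VBP, VP and VNP ([2], [3]).

Natural complete families for VP were missing for a long time. The first ones were homomorphism polynomials [4], made complete under p-projections with specially built source graphs [5]. Stacks give other descriptions of VP ([6], [7]), and Dyck polynomials are complete for its noncommutative analogue under branching program reductions [8]. Here a classical commutative polynomial, the sum over non-crossing perfect matchings, turns out to be VP-complete under plain substitutions. It is the case $q=0$ of the $q$-Wick formula [9], whose complexity we determine for every $q$.

For the other prices, the closest result we know is by Hung and Kuo [10]: the $q$-permanent of $0/1$ matrices is $\mathrm{Mod}_p\mathrm P$-hard when $q\ne1$ is a root of unity whose order is a power of an odd prime $p$. We obtain #P-hardness for all algebraic $q\notin\{0,1,-1\}$.

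## 2. Priced Interlacings.

**Definition.** *Two pairs $[i,j]$ and $[i',j']$ are interlaced if $i<i'<j<j'$. For a set $S$ of pairs, $\operatorname{cr}(S)$ is its number of interlacings. For a choice $c$, let $\Delta(c)$ be the set of pairs $[i,j]$ with $i<j$ and $c_i=-c_j$. With $0^0=1$, put*
$$\Gamma_q(F)=\sum_c\ \sum_{S\subseteq\Delta(c)}(-1)^{|S|}q^{\operatorname{cr}(S)}.$$

For example, $\Gamma_q([(1),(2),(-1),(-2)])=q-1$. We always have $\Gamma_1=\Gamma$, because for $q=1$ the inner sum vanishes unless $\Delta(c)$ is empty. Section 3 shows that $\Gamma_0(F)=\pi(s,t)$ for every $F$.

Replacing the signs by variables gives the generic inner sum
$$Z_{q,k}=\sum_S q^{\operatorname{cr}(S)}\prod_{[i,j]\in S}y_{ij},$$
where $S$ ranges over all sets of pairs in $\{1,\dots,k\}$. Let $H_{q,k}$ be the same sum restricted to perfect matchings $S$. The *$q$-permanent* of an $n\times n$ matrix $Y$ is
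$$P_q(Y)=\sum_\sigma q^{\operatorname{inv}(\sigma)}\prod_iY[i,\sigma(i)],$$
where $\operatorname{inv}(\sigma)$ counts the inversions of the permutation $\sigma$. Place row $i$ at point $i$ and column $j$ at point $2n+1-j$. Inversions become interlacings, so $P_q$ is a special case of $H_q$.

We recall the classes, over a field $K$. VBP contains the path sums of acyclic graphs of polynomial size whose edges carry variables or constants. VP contains the families of polynomial degree and circuit size. VNP contains the sums of VP families over all Boolean values of some variables. A *p-projection* substitutes variables and constants into a family member of polynomially bounded index.

**Theorem 1.** *Let $K$ be a field and $q\in K$. Under p-projections:*

*(a) if $q=0$, then $Z_q$ and $H_q$ are VP-complete;*

*(b) if $q=-1$, then $Z_q$ is in VBP, and it is VBP-complete when $\operatorname{char}K\neq2$ and $|K|>5$;*

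*(c) if $q\notin\{0,1,-1\}$, then $Z_q$, $H_q$ and $P_q$ are VNP-complete.*

The remaining sum $Z_{1,k}$ is the product $\prod(1+y_{ij})$.

A *unit formula* has one literal per clause. Its satisfiability is trivial, but the same classification already appears there.

**Theorem 2.** *Fix an algebraic number $q$. On unit formulas, computing $\Gamma_q$ is:*

*(a) GapLOGCFL-complete under logspace many-one reductions if $q=0$;*

*(b) possible in polynomial time if $q\in\{0,1,-1\}$;*

*(c) #P-hard under polynomial time Turing reductions otherwise. In this case, so is computing $P_q$ on $0/1$ matrices.*

The proofs rely on five known facts.

- **F1.** Every VP family has circuits of polynomial size and logarithmic depth with unbounded sums and binary products [11].
- **F2.** The sum $\mathrm{HC}_n$ of $\prod x_{uv}$ over the directed Hamiltonian cycles on $n$ vertices is VNP-complete over every field [2].
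- **F3.** The Pfaffian, which is $H_{-1}$, has branching programs that can be built in polynomial time [12].
- **F4.** Counting the independent sets of a graph is #P-complete [13].
- **F5.** GapLOGCFL consists of the functions computed over $\mathbf Z$, from the input bits, their complements and $0,\pm1$, by logspace-uniform circuits of polynomial size and formal degree. These circuits can be taken of the shape in F1, and the class is closed under logspace reductions ([14], [15]).

A *diagram* $D$ is a set of weighted pairs, called *chords*, on ordered points. We write $Z_q(D)$ and $H_q(D)$ for the projections where $y_{ij}$ is the weight of $[i,j]$, or $0$ if this chord is absent. A diagram is *simple* if no two chords share an end.

A simple diagram with all weights $-1$ encodes a unit formula $F$: write $(l)$ and $(-l)$ at the ends of the $l$-th chord. Then $\Gamma_q(F)=Z_q(D)$.

To *split* a point, replace it by consecutive points, one for each of its chords. Put first the chords going right, then those going left, each group in increasing order of the other end. These chords become pairwise interlaced. With the reverse order, no two of them are interlaced. In both cases the other interlacings are unchanged.

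## 3. The Easy Prices.

We recall the method of [1]. Its graph has one vertex at level $i$ for each occurrence in $C_i$, a source $s$ at level $0$ and a sink $t$ at level $k+1$. Edges of type 0 and value $1$ join all vertices of consecutive levels. Let $\pi(u,v)$ be the sum, over paths from $u$ to $v$, of the products of their values. The opposite occurrences $u,v$ are treated by increasing distance between their levels. For each such pair, one computes $\alpha=\pi(u,v)$ and adds an edge $u\to v$ of type 1 and value $-\alpha$.

**Lemma 1.** *For every formula $F$, the method returns $\Gamma_0(F)$.*

**Proof.** Take $u,v$ at levels $i<j$. A *configuration* is a choice $c$ on the levels $i,\dots,j$ that starts at $u$ and ends at $v$, together with a non-interlaced set $S\subseteq\Delta(c)$. Its value is $(-1)^{|S|}$. We show by induction on $j-i$ that the final $\pi(u,v)$ is the total value of the configurations, and that the type 1 edge $u\to v$, if present, accounts for those with $[i,j]\in S$.

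Suppose $[i,j]\notin S$. The maximal intervals of $S$ have disjoint interiors, and every pair of $S$ lies in exactly one of them. Follow a type 1 edge along each maximal interval, and type 0 edges elsewhere. By induction, the value of this path is the total value of the configurations that produce it. These are exactly the paths available before $u,v$ is treated, so their total is $\alpha$.

If $u,v$ are opposite, adding $[i,j]$ to $S$ creates no interlacing and changes the sign. This gives the term $-\alpha$ and completes the induction. We conclude by summing over levels $1$ and $k$; the case $k\le1$ is immediate. ∎

**Lemma 2.** *$Z_0$ is in VP and $Z_{-1}$ is in VBP.*

**Proof.** Let $A_{ij}$ be the sum $Z_0$ on the points $i,\dots,j$, and let $B_{ij}$ be its part without the pair $[i,j]$. Then $A_{ij}=(1+y_{ij})B_{ij}$ and $B_{i,i+1}=1$. For $j>i+1$, we distinguish the longest pair starting at $i$, if there is one:
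$$B_{ij}=A_{i+1,j}+\sum_{i<h<j}y_{ih}B_{ih}A_{hj}.$$
This is a logspace-uniform circuit of size $O(k^3)$ and formal degree $O(k)$.

For $q=-1$ we use a Pfaffian summation as in [16]. Split all points in the reverse order. This preserves $Z_{-1}$ and gives a simple diagram on an even number of points, with weights $w_{ij}$. Consider the Pfaffian with entries $1+(-1)^{j-i-1}w_{ij}$ for $i<j$. Expanding it selects a set $S$ of chords and a perfect matching $\mu$ of the other points, with sign $(-1)^{\operatorname{cr}(S\cup\mu)}$.

In a perfect matching, the number of pairs interlaced with $[i,j]$ has the parity of $j-i-1$. Hence the number of interlacings between $S$ and $\mu$ has the parity of $\sum_{[i,j]\in S}(j-i-1)$, and the signs in the entries cancel it. Moreover $\sum_\mu(-1)^{\operatorname{cr}(\mu)}=1$, since expansion along the first point inductively gives $1-1+\dots+1$. The Pfaffian therefore equals $Z_{-1}$, and F3 applies. ∎

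## 4. The Tree and the Matching.

We now simulate a circuit by non-interlaced matchings. As in [4] and [5], we unfold it along a complete binary tree.

Take a circuit of depth $d\ge1$, with unbounded sums and binary products, whose output gate $o$ computes $f$. Add an input gate $\mathbf 1$ of value $1$. Make a list $T$ of triples:

- $(g,b,c)$ for each product gate $g=b\times c$;
- $(g,b,\mathbf 1)$ for each wire from $b$ to a sum gate $g$;
- $(g,g,\mathbf 1)$ for each input gate $g$.

Let $u^0_g$ be the label of $g$ if $g$ is an input, and $0$ otherwise. Put
$$u^l_g=\sum_{(g,b,c)\in T}u^{l-1}_b\,u^{l-1}_c.\tag{1}$$
By induction, $u^l_g$ is the value of $g$ as soon as $l$ reaches the depth of $g$. In particular $u^d_o=f$.

List the nodes of the complete binary tree of depth $d$ in postorder. A leaf gives one point. An internal node gives four consecutive points $r_\tau,\ell_\tau,e_\tau,z_\tau$ for each $\tau\in T$, followed by one point $h$. After the root we put a final point.

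For a gate $g$, the *$g$-exits* of an internal node are its points $e_\tau$ such that $\tau$ starts with $g$; they have weight $1$. The point of a leaf is a $g$-exit of weight $u^0_g$, for every $g$. The diagram $D$ has the following chords.

- In each internal node, $[r_\tau,z_\tau]$, $[\ell_\tau,e_\tau]$ and $[z_\tau,h]$ have weight $1$.
- For $\tau=(g,b,c)$, the point $\ell_\tau$ is joined to the $b$-exits of the left child, and $r_\tau$ to the $c$-exits of the right child. Each such chord has the weight of its exit.
- The final point is joined to the $o$-exits of the root, with weight $1$.

**Lemma 3.** *The diagram $D$ has $O(2^d|T|)$ points, and $H_0(D)=f$.*

**Proof.** The size is clear. Consider a non-interlaced perfect matching. In each internal node, $h$ is matched with one $z_\tau$; call this $\tau$ *selected*. For any other triple $\tau'$, the point $z_{\tau'}$ must be matched with $r_{\tau'}$. This chord encloses only $\ell_{\tau'}$ and $e_{\tau'}$, so these two are matched together.

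We claim that each node has exactly one point matched to its parent (for the root, to the final point), and that in an internal node this is the selected $e_\tau$. This is clear for leaves. Assume it for the children of a node. Their two exits can only be matched with the selected $\ell_\tau$ and $r_\tau$. Then $e_\tau$ has to go to the parent, which proves the claim.

The matching thus selects a triple at each internal node. The triple of the root starts with $o$. If a node selects $(g,b,c)$ and its children are internal, their triples start with $b$ and $c$.

Conversely, each such selection determines one perfect matching. We check by induction that the chords inside a subtree are non-interlaced and that none passes over its exit. The two chords from the exits of the children are nested, since $r_\tau<\ell_\tau$. By induction they are interlaced with no chord inside the two subtrees. Each unselected quadruple is an interval matched within itself. The chord $[z_\tau,h]$ lies to the right of $e_\tau$. This completes the induction, and it also shows that the chord to the final point creates no interlacing.

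The weight of a selection is the product of the values $u^0_g$ requested from the leaves. The sum of these products is the expansion of $u^d_o$ by (1). ∎

## 5. The Network and the Matrix.

A *network* is a weighted directed graph with ordered layers $V_0,\dots,V_r$, where $|V_0|=|V_r|=m$ and each edge goes from a layer to the next one. A *routing* is a set of $m$ vertex-disjoint paths from $V_0$ to $V_r$. An *exchange* is a pair of its edges $u\to v$, $u'\to v'$ between the same layers, with $u<u'$ and $v>v'$. Let $R_q$ be the sum over routings of the product of their weights, with a factor $q$ per exchange.

Order all vertices layer by layer. The matrix $Y$ has a row for each vertex outside $V_r$ and a column for each vertex outside $V_0$. Put $Y[u,v]$ equal to the weight of $u\to v$. As in [2], put $Y[v,v]=1$ for each inner vertex. All other entries are $0$.

**Lemma 4.** *If $q\neq0$ and the network has $N$ vertices, then $P_q(Y)=q^{m(N-m(r+1))}R_q$.*

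**Proof.** A contributing permutation either fixes an inner vertex, or uses one edge into it and one edge out of it. It is therefore a routing, completed by loops on the $N-m(r+1)$ unused vertices.

Two loops never form an inversion. Two edges form one exactly when they are an exchange. The loop at $v$ and an edge $u\to u'$ form one exactly when $u<v<u'$. Each of the $m$ paths jumps over an unused vertex exactly once, so every loop contributes $m$ inversions. ∎

For a graph $G$ with vertex weights $x_v$, let $I(G)$ be the sum of $\prod_{v\in U}x_v$ over its independent sets $U$.

**Lemma 5.** *Let $q\notin\{0,1,-1\}$. From $G$ one can build in polynomial time a network with $R_q=I(G)$ and with all in-degrees and out-degrees at most $2$. Its weights are the $x_v$ and constants from a finite set that depends only on $q$.*

**Proof.** We use the dual-rail encoding of linear optics, which Aaronson [17] applied to the permanent. A *register* is a pair of consecutive vertices $0,1$ of a layer, of which exactly one is used. It thus holds a bit. We need three operations. During each of them, the other registers are copied by edges of weight $1$.

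*Matrix.* For a $2\times2$ matrix $A$, join vertex $a$ of a register to vertex $b$ of its next copy with weight $A[a,b]$. There is no exchange.

*Swap.* Copy two adjacent registers in the opposite order. There is always one exchange, which we cancel by the weight $q^{-1}$ on both edges of one register.

*Phase.* Take adjacent registers with vertices $0,1,0',1'$. Copy them to a layer ordered $0,0',1,1'$, and then to a layer in the original order. There are two exchanges if $1$ and $0'$ are used, and none otherwise. So the bits $a,b$ are kept and receive the factor $\Phi[a,b]$, where
$$\Phi=\begin{pmatrix}1&1\\q^2&1\end{pmatrix}.$$
This matrix is invertible because $q^2\ne1$.

Take one register for each vertex $v$ of $G$. Its own source is joined to $0$ with weight $1$ and to $1$ with weight $x_v$. Take also an auxiliary register, whose source is joined only to $0$, with weight $1$. Let $J=\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$. For each edge $uv$ of $G$, do the following.

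1. By swaps, make $u$, the auxiliary register and $v$ consecutive, in this order.
2. Apply $\left(\begin{smallmatrix}1&1\\0&0\end{smallmatrix}\right)$ to the auxiliary register.
3. Apply a phase to $u$ and the auxiliary register.
4. Apply $\Phi^{-1}J\Phi^{-1}$ to the auxiliary register.
5. Apply a phase to the auxiliary register and $v$.
6. Apply $\left(\begin{smallmatrix}1&0\\1&0\end{smallmatrix}\right)$ to the auxiliary register.

The auxiliary register returns to $0$. Summing over its intermediate bits multiplies the weight by $(\Phi\cdot\Phi^{-1}J\Phi^{-1}\cdot\Phi)[a,b]=J[a,b]$, where $a,b$ are the bits of $u,v$. This factor is $0$ if $a=b=1$, and $1$ otherwise.

Finally, join both vertices of each register to its own sink with weight $1$. Different registers share no vertex, so a routing is exactly one path per register. Hence $R_q=I(G)$. ∎

## 6. New Chords.

It remains to pass from matchings to arbitrary sets of chords. The *degree* of a point is its number of chords.

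**Lemma 6.** *Let $D$ be a diagram on $k$ points. In each of the following cases there is a simple diagram $D'$ of polynomial size with $Z_q(D')=\lambda^kH_q(D)$, where $\lambda\ne0$:*

*(a) $q=0$. Then $\lambda=1$ and all new chords have weight $-1$.*

*(b) $q=-1$, $\operatorname{char}K\ne2$, $|K|>5$, all degrees are at most $3$, and the chords at points of degree $3$ have constant weights.*

*(c) $q\notin\{0,1,-1\}$ and all degrees are at most $3$. Then the old weights are kept and the new ones are $-1,-q^{-2},-q^{-3}$.*

**Proof.** Split every point $p$, making its chords pairwise interlaced. This does not change $\operatorname{cr}(S)$ when $S$ is a matching of $D$. A *guard* of $p$ is a new chord that tightly surrounds the copies of $p$; several guards of $p$ are nested. A guard is interlaced exactly with the chords of $p$. If $S\subseteq D$ contains $\delta$ of those chords, summing over the presence of a guard of weight $w$ gives the factor $1+wq^\delta$.

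(a) Terms with $\delta\geq2$ vanish because of the splitting. A guard of weight $-1$ gives $0$ for $\delta=0$ and $1$ for $\delta=1$. Only perfect matchings remain.

(c) Three guards give $(1-q^\delta)(1-q^{\delta-2})(1-q^{\delta-3})$. This vanishes for $\delta=0,2,3$. For $\delta=1$ it is $\lambda=(1-q)(1-q^{-1})(1-q^{-2})\neq0$.

(b) A guard of weight $-1$ gives $0$ for even $\delta$ and $2$ for odd $\delta$. We must still exclude $\delta=3$. Since $|K|>5$, there is $a\notin\{0,1,-1\}$ with $a^2\ne-1$. Put $b=(1-a)/(1+a)$, so that $a+b+ab=1$.

At a point with chords $e_1,e_2,e_3$, add two chords $A,B$ of weights $a,b$ inside the guard, with the ends in the order $A,e_1,B,A,e_2,B,e_3$. Let $\epsilon_i=-1$ if $e_i\in S$, and $\epsilon_i=1$ otherwise. The two chords contribute $1+a\epsilon_1+b\epsilon_2-ab\epsilon_1\epsilon_2$. This is $0$ if $e_1,e_2\in S$. When only $e_1$, only $e_2$ or only $e_3$ is in $S$, it is respectively
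$$2(1-a),\qquad \frac{4a}{1+a},\qquad \frac{2(1+a^2)}{1+a}.$$
These numbers are non-zero. Dividing the constant weights of $e_1,e_2,e_3$ by them gives the claim with $\lambda=2$. ∎

Constant factors do not matter for projections. An isolated chord of weight $\kappa-1$ multiplies $Z_q$ by $\kappa$, and a last diagonal block $(\kappa)$ does the same for $P_q$. Both theorems now follow.

**Proof of Theorem 1.**

• **Complexity.** Lemma 2 handles $Z_0$ and $Z_{-1}$, and Lemma 6(a) then puts $H_0$ in VP. For every $q$, take a Boolean variable $\beta_e$ for each pair $e$. Then
$$Z_{q,k}=\sum_\beta\ \prod_e\bigl(1+(y_e-1)\beta_e\bigr)\prod_{\{e,e'\}\text{ interlaced}}\bigl(1+(q-1)\beta_e\beta_{e'}\bigr),$$
so $Z_q$ is in VNP. For $H_q$, multiply each term by a polynomial size test that every point has exactly one chord. This also covers $P_q$.

• **Hardness for $q=0$.** By F1 and Lemma 3, every VP family is a p-projection of $H_0$. By Lemma 6(a), it is also a p-projection of $Z_0$.

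• **Hardness for $q=-1$.** Take a branching program. With binary trees and subdivisions of weight $1$, turn it into a network with $m=1$ and all in-degrees and out-degrees at most $2$. Arrange also that each variable edge is the only edge out of its tail and the only edge into its head. There are no exchanges, so by Lemma 4 the program computes $\pm P_{-1}(Y)$. The diagram of $Y$ satisfies the hypotheses of Lemma 6(b).

• **Hardness for the other prices.** We first write $\mathrm{HC}_n$ as $I(G)$. Take a vertex $(i,u,v)$ of weight $x_{uv}$, meaning that the $i$-th arc is $u\to v$. Here $1\le i\le n$ and $u\ne v$, with $u=1$ exactly when $i=1$, and $v=1$ exactly when $i=n$. Join two vertices with the same $i$ or the same $u$. Join $(i,u,v)$ to $(i+1,u',v')$ when $v\ne u'$.

For each $i$, add a vertex of weight $-1$ adjacent to all the $(i,u,v)$. It cancels the independent sets that miss the index $i$. The remaining sets are the Hamiltonian cycles, read from vertex $1$.

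By F2 and Lemmas 4 and 5, $P_q$ is VNP-hard, and therefore so is $H_q$. Each row and column of $Y$ has at most three non-zero entries, so Lemma 6(c) gives the result for $Z_q$. ∎

**Proof of Theorem 2.**

• **Complexity.** For a unit formula, $\Gamma_q(F)$ is $Z_{q,k}$ with $y_{ij}=-1$ on opposite pairs and $0$ elsewhere. For $q=1$ this is a product. For $q=-1$ it is an integer Pfaffian. For $q=0$, the circuit of Lemma 2 computes it in polynomial time and puts it in GapLOGCFL.

• **Hardness for $q=0$.** Take a circuit of logarithmic depth from F5 and substitute the input bits. Lemmas 3 and 6(a) give a simple diagram with weights $0,\pm1$ whose sum $Z_0$ is the output. Delete the chords of weight $0$.

Give each chord $e$ of weight $1$ the weight $-1$, and surround its left end by two mutually interlaced chords of weight $-1$. These contribute $-1$ if $e\notin S$ and $1$ if $e\in S$. The net effect is to multiply $Z_0$ by $-1$. Restore the sign by appending the diagram of $[(1),(2),(-1),(-2)]$.

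We now have a unit formula. Every point has a name of $O(\log n)$ bits, from which the order and the chords can be decided in logarithmic space. So the formula can be written in logarithmic space.

• **Hardness of the $q$-permanent.** Apply Lemma 5 with all $x_v=1$, so that $R_q$ counts independent sets (F4). Replace each distinct weight by a variable. The result is a polynomial of polynomial degree in a bounded number of variables. By interpolation over $\mathbf Q(q)$, it suffices to evaluate it at polynomially bounded positive integers.

To do so, replace each edge of weight $j$ by $j$ paths of two edges of weight $1$. Order each new middle layer according to the tails of the old edges. The first half of a step has no exchange, and the second half has the old exchanges. So $R_q$ is preserved, and Lemma 4 gives a $0/1$ matrix.

• **Hardness of $\Gamma_q$.** By Lemmas 4, 5 and 6(c), the number of independent sets is $Z_q(D')$ up to a known non-zero factor, where $D'$ is simple and has a bounded number of distinct weights. We interpolate again, this time using only chords of weight $-1$.

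To *hang* a chord on $e$, put its ends immediately on both sides of the left end of $e$. It is interlaced with $e$ only. Call $a$ a *multiplier* if some finite tree of chords of weight $-1$, hung from $e$, contributes $\kappa\neq0$ when $e\notin S$ and $\kappa a$ when $e\in S$. Products of multipliers are multipliers.

Hanging $f$ on $e$ and $g$ on $f$ contributes $q-1$ when $e\notin S$ and $(q-1)q$ when $e\in S$. So $q$ is a multiplier. If $a\ne1$ is a multiplier, hang $f$ on $e$ and the tree of $a$ on $f$. This shows that $(1-aq)/(1-a)$ is a multiplier.

Some non-zero multiplier $a$ is not a root of unity. Indeed, if $q$ is not a root of unity, take $q$. Otherwise the last rule applied to $q$ gives $1+q\neq0$, whose modulus is $1$ only when $q$ has order $3$. In that case $(1+q)^3=-1$ is a multiplier, and the rule gives $(1+q)/2$, of modulus $1/2$.

With $j$ copies of the tree of $a$, a chord of weight $-1$ behaves as a chord of weight $-a^j$, up to the known factor $\kappa^j$. These weights are pairwise distinct. Polynomially many unit formulas of polynomial size therefore give all the values needed for the interpolation. ∎

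## 7. Conclusion.

On interlaced formulas, the method of [1] returns $\Gamma_0$. Already on unit clauses, this value is as hard to compute as that of any uniform integer circuit of polynomial size and degree. The generic sum $Z_0$ is the path sum of a single graph of polynomial size, with values that are variables or constants fixed in advance, if and only if $\mathrm{VP}=\mathrm{VBP}$. Replacing the price $0$ by an algebraic price other than $\pm1$ gives a #P-hard problem.

Since $H_{-1}$ is the Pfaffian, and $P_{-1}$ and $P_1$ are the determinant and the permanent, the classical completeness theorems [3] complete the picture for matchings. Over every field, $H_q$ is VBP-complete for $q=-1$, VP-complete for $q=0$, and VNP-complete for every other $q$.

We have not decided whether $Z_{-1}$ is VBP-complete over $\mathbf F_3$ and $\mathbf F_5$, nor how hard $\Gamma_{-1}$ is on formulas with longer clauses.

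---

[1] S. Burckel, Non-Interlaced SAT is in P, arXiv:1803.10574 (2018).

[2] L.G. Valiant, Completeness classes in algebra, STOC (1979).

[3] P. Bürgisser, Completeness classes in algebraic complexity theory, arXiv:2406.06217 (2024).

[4] A. Durand, M. Mahajan, G. Malod, N. de Rugy-Altherre, N. Saurabh, Homomorphism polynomials complete for VP, Chicago J. Theor. Comput. Sci. (2016).

[5] M. Mahajan, N. Saurabh, Some complete and intermediate polynomials in algebraic complexity theory, arXiv:1603.04606 (2016).

[6] S. Mengel, Arithmetic branching programs with memory, MFCS (2013).

[7] P. Chaugule, N. Limaye, S. Pandey, Variants of the determinant polynomial and the VP-completeness, CSR (2021).

[8] V. Arvind, P.S. Joglekar, S. Raja, Noncommutative Valiant's classes: structure and complete problems, arXiv:1508.00395 (2015).

[9] M. Bożejko, R. Speicher, An example of a generalized Brownian motion, Comm. Math. Phys., 137 (1991).

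[10] S.-H. Hung, E.-J. Kuo, The computational complexity of quantum determinants, arXiv:2302.08083 (2023).

[11] L.G. Valiant, S. Skyum, S. Berkowitz, C. Rackoff, Fast parallel computation of polynomials using few processors, SIAM J. Comput., 12 (1983).

[12] M. Mahajan, P.R. Subramanya, V. Vinay, The combinatorial approach yields an NC algorithm for computing Pfaffians, Discrete Appl. Math., 143 (2004).

[13] J.S. Provan, M.O. Ball, The complexity of counting cuts and of computing the probability that a graph is connected, SIAM J. Comput., 12 (1983).

[14] V. Vinay, Counting auxiliary pushdown automata and semi-unbounded arithmetic circuits, Structure in Complexity Theory (1991).

[15] E. Allender, J. Jiao, M. Mahajan, V. Vinay, Non-commutative arithmetic circuits: depth reduction and size lower bounds, Theoret. Comput. Sci., 209 (1998).

[16] J.R. Stembridge, Nonintersecting paths, Pfaffians, and plane partitions, Adv. Math., 83 (1990).

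[17] S. Aaronson, A linear-optical proof that the permanent is #P-hard, Proc. R. Soc. A, 467 (2011).
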